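# Compact Proofs of Model Performance That Are Tight on Every Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Gross et al. (2024) gave a cubic-time computation that lower bounds the accuracy of a one-layer, one-head, attention-only transformer on Max-of-$K$. Their theorem guarantees soundness only, and we show that the bound can be nearly zero on a perfect model. We construct a deterministic computation that is sound and tight for all weights. The error rate it certifies is at most $1+\varepsilon$ times the true error rate, however small that rate is. For vocabulary size $v$ and context length $k$, it takes $\exp((\log(vk)/\varepsilon)^{O(1)})$ operations, whereas brute force examines $v^k$ inputs. The main ingredient is a deterministic quasi-polynomial algorithm that approximates the measure of a union of halfspaces, over arbitrary finite alphabets, to relative error. Earlier algorithms of this cost for many general halfspaces give additive error on the Boolean cube.

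## 1 Introduction

A formal guarantee about a trained network is useful when its proof is short enough to check and its bound is close to the truth. Gross et al. [1] studied these two demands for small transformers that output the largest token of their input. Their cubic proof replaces enumeration of all $v^k$ inputs by $O(v^3k^2)$ operations.

That proof has no guarantee of tightness. On the Max-of-4 models of [1], the mean accuracy is 99.92% and the mean cubic bound is 95.3%, so the certified error is more than fifty times the true error. The only proof in [1] that is tight for all weights is brute force.

In this work, we show that tightness for all weights does not require exponential length. For each fixed $\varepsilon$, every model has a quasi-polynomial proof that overstates its error rate by a factor of at most $1+\varepsilon$, and this proof can be found deterministically at the same cost (Theorem 3). We assume nothing about margins, ranks, weight sizes or the mechanism that the model has learned. We also give an elementary proof of length $O(v^4k^2)$ that is tight up to a polynomial factor (Theorem 2).

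These results are asymptotic. Our proofs are longer than the cubic proof, and the exponent in Theorem 3 is large.

## 2 Tightness for proofs of performance

**Proof template.** Following [1], a proof consists of a computation $C$ on model weights, an argument that $C(\mathcal M)$ is at most the accuracy of $\mathcal M$ for every model $\mathcal M$, and a trace of $C$ on the model of interest.

**Proof length.** As in [1], we reason over the reals and count operations. An arithmetic operation, comparison, exponential or logarithm costs one unit.

**Tightness of bound.** Let $\operatorname{err}(\mathcal M)$ be one minus the accuracy. We say that $C$ has *error ratio* $R$ if, for every model,
$$\operatorname{err}(\mathcal M)\le 1-C(\mathcal M)\le R\cdot\operatorname{err}(\mathcal M).$$
The first inequality is soundness. An error ratio of $1+\varepsilon$ puts the bound within $\varepsilon$ of the accuracy, and it remains informative when failures are exponentially rare.

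## 3 Setting

**Model architecture.** We use the architecture of [1], with width $d<v$, token and position embeddings $\mathsf E,\mathsf P$, head matrices $\mathsf Q,\mathsf K,\mathsf V,\mathsf O$, and unembedding $\mathsf U$. When the last token is $b$, a token $t$ at position $i$ has score and value
$$a_{b,i}(t)=(\mathsf E_b+\mathsf P_k)\mathsf{QK}^{T}(\mathsf E_t+\mathsf P_i)^T/\sqrt d,\qquad y_{b,i}(t)=(\mathsf E_t+\mathsf P_i)\mathsf{VOU}+(\mathsf E_b+\mathsf P_k)\mathsf U .$$
The direct path can be included in the value because attention weights sum to one. The logits are
$$\mathcal M(x)=\frac{\sum_i e^{a_{b,i}(x_i)}\,y_{b,i}(x_i)}{\sum_i e^{a_{b,i}(x_i)}},\qquad b=x_k.$$

**Task.** The input $x$ is uniform on $\{0,\dots,v-1\}^k$, where $v,k\ge2$. The model is correct if the logit of $\max_i x_i$ strictly exceeds every other logit.

**Decomposing the failures.** A *form* on a product set is a function $f(x)=\sum_i f_i(x_i)$, with arbitrary real functions $f_i$. A *halfspace* is a set $\{f\ge0\}$.

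**Lemma 1.** *The inputs can be partitioned into at most $v^2k$ product sets, on each of which the failures are a union of $v-1$ explicit halfspaces.*

*Proof.* Fix the last token $b$, the maximum $u$, and the first position at which $u$ occurs. The inputs with these data form a product set. The softmax denominator is positive, so the model fails exactly when some $o\ne u$ satisfies
$$\sum_i e^{a_{b,i}(x_i)}\bigl(y_{b,i}(x_i)_o-y_{b,i}(x_i)_u\bigr)\ge0.\qquad\square$$

## 4 Proofs of model performance

| Proof | Length | Error ratio over all models |
|---|---|---|
| Brute force [1] | $O(v^{k+1}kd)$ | $1$ |
| Cubic [1] | $O(v^3k^2)$ | unbounded (Section 5.1) |
| Quartic (Theorem 2) | $O(v^4k^2)$ | $500v^2k^2$ |
| Quasi-polynomial (Theorem 3) | $\exp((\log(vk)/\varepsilon)^{O(1)})$ | $1+\varepsilon$ |

This section states the results and gives the intuition. Full proofs are in Appendices B and C.

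### 4.1 A quartic proof

The measure of a halfspace $\{f\ge0\}$ is at most $\mathbb E e^{\lambda f}$ for every $\lambda\ge0$, and this expectation factors over positions. For a suitable $\lambda$ it is also within a polynomial factor of the measure. Summing these bounds gives the following.

**Theorem 2.** *There is a deterministic polynomial-time computation with error ratio $500v^2k^2$. Given its table of multipliers $\lambda$, its bound can be checked in $O(v^4k^2)$ operations.*

### 4.2 A quasi-polynomial proof

**Theorem 3 (main theorem).** *For every $\varepsilon\in(0,1/2]$ there is a deterministic computation $C_\varepsilon$, using $\exp((\log(vk)/\varepsilon)^{O(1)})$ operations, such that every model satisfies*
$$\operatorname{err}(\mathcal M)\le 1-C_\varepsilon(\mathcal M)\le(1+\varepsilon)\operatorname{err}(\mathcal M).$$

For fixed $\varepsilon$, the length is $v^{o(k)}$ once $k$ exceeds a sufficiently large fixed power of $\log v$. Taking the larger of $C_\varepsilon$ and the cubic bound gives a bound that is never worse than that of [1].

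By Lemma 1, the theorem reduces to a counting result.

**Theorem 4.** *Let $\mu$ be uniform on $\Omega_1\times\dots\times\Omega_n$, where $1\le|\Omega_i|\le q$ and $n,q\ge2$. Given a union $U$ of $m$ halfspaces and $\varepsilon\in(0,1/2]$, a deterministic algorithm returns a number in $[\mu(U),(1+\varepsilon)\mu(U)]$ using $\exp((\log(mnq)/\varepsilon)^{O(1)})$ operations.*

The halfspaces may overlap heavily, and their union may be exponentially small. We attach to each halfspace a tilted product distribution under which it is no longer rare. Halfspaces with distant tilts barely overlap, so they can be counted separately. Halfspaces with nearby tilts are counted together, by importance sampling on an explicit pseudorandom set. Most of the work is to prove that this set gives the right answer.

## 5 Further results

### 5.1 Pessimizing each path separately can lose almost the whole bound

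**Proposition 5.** *For $v\ge5$ and $k\ge3$, there is a model of width 4 with accuracy 1 whose cubic bound is at most $v^{2-k}$.*

*Proof.* Use no position embedding, and embed token $t$ as $(1,t,0,0)$. Give it score $t\ln(2kv)$ and head output $(0,0,1,t)$. Let column $o$ of $\mathsf U$ be $(\Gamma o-o^2,\,0,\,-\Gamma o,\,2o)$.

If $\bar t$ is the attention-weighted mean token, logit $o$ equals $\bar t^{\,2}-(o-\bar t)^2$. The maximum $u$ satisfies $|u-\bar t|<1/2$, so the model is always correct.

Whenever a non-query token differs from $u$, the cubic algorithm maximizes the direct-path and head contributions over wrong outputs separately. It accepts only if their sum is negative. Here the sum is at least
$$\Gamma\max_{o\ne u}(o-u)+\Gamma\max_{o\ne u}(u-o)-3v^2\ge\Gamma(v-2)-3v^2,$$
which is positive for large $\Gamma$. At most $v^2$ inputs remain to be counted. $\square$

Both of our computations return exactly 1 on this model.

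### 5.2 A polynomial-time version would derandomize DNF counting

**Proposition 6.** *Given a DNF formula $\varphi$ with $m$ terms and $n$ variables, and any $k\ge n$, one can construct a model with $v=2m+6$ and $|\operatorname{err}(\mathcal M)-\Pr[\varphi]|\le(1-1/v)^k$.*

*Proof.* Put $\alpha(t)=1+(t\bmod2)$, and evaluate $\varphi$ on the parities of $x_1,\dots,x_n$. Term $o$ is then a condition $\theta_o+\sum_{i\le k}w_{o,i}\alpha(x_i)\ge0$.

Embed $(1,\ln\alpha(t),1/\alpha(t))$ for tokens and $(w_{o,i})_o$ for positions. Reserve $m+1$ further coordinates for the head's output, and let $\mathsf U$ read only those. The width is $2m+4<v$. Use score $\ln\alpha(x_i)$, and as values use $w_{o,i}+\theta_o/(k\alpha(x_i))$ and the constant 1.

Let the first $m$ logits be the first $m$ averaged values. Give token $v-1$ logit 0, and the remaining tokens logit $-1$. On inputs containing $v-1$, the model fails exactly when $\varphi$ holds. $\square$

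A satisfiable formula has $\Pr[\varphi]\ge2^{-n}$, so $k=O(v(n+\log(1/\varepsilon)))$ preserves relative error. A version of Theorem 3 with cost polynomial in $v,k,1/\varepsilon$ would therefore give a deterministic fully polynomial approximation scheme for DNF counting, in the same cost model.

## 6 Related Work

**Compact proofs and verification.** The framework and task come from Gross et al. [1]. Later work applies the framework to group operations [2] and modular addition [3], with bounds whose quality depends on how well an interpretation fits the weights. Vertex-Softmax [4] optimizes softmax exactly over a box of scores, for local robustness. Feng and Stiller [5] clear the denominator of a single head, as we do in Lemma 1, to decide in polynomial time whether any input fails. Our concern is the fraction of inputs that fail.

**Deterministic counting.** Randomized estimation of unions goes back to Karp, Luby and Madras [6], but a random estimate is not a proof in the sense of Section 2. Deterministic relative approximations are known for a knapsack constraint [7] and for DNF formulas [8]. Summing estimates for individual halfspaces can lose a factor of $m$.

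The closest result to Theorem 4 is that of O'Donnell, Servedio and Tan [9], who obtain additive error $\varepsilon$ on the Boolean cube in time $n^{\operatorname{poly}(\log m,1/\varepsilon)}$. Qin et al. [10] extend this to thresholds of halfspaces, again with additive error. The generator of [11] allows more general product distributions, at a cost exponential in $m$. We know of no earlier deterministic quasi-polynomial relative approximation for unions of general halfspaces, even on the cube.

**Borrowed techniques.** Lemma 8 is Kane's sensitivity argument [12], which [9] adapted to anti-concentration. Taylor expansion with CNF coefficients also comes from [9]. The two-sample reduction to a cube is used in [14]. The halving step in Lemma 9 is the inference-dimension argument of Kane, Lovett, Moran and Zhang [13], and the step before it is a standard Littlewood–Offord argument. Our one-sided approximations follow Bazzi [15] and the idea of Selberg's sieve. Ball growing is due to Awerbuch [16], and exponential tilting is classical in rare-event simulation.

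## 7 Conclusion and Future Work

**Summary.** For every model in the setting of [1], the error rate can be certified to within any fixed factor greater than one by a proof of quasi-polynomial length.

**Limitations and future work.** Theorem 3 offers no practical gain at $k=4$, and we report no experiments. Like [1], we do not treat floating-point rounding. Lemma 1 permits arbitrary score and value tables, but it uses a single head and a linear readout. We leave open several heads, MLPs, a better dependence on $\varepsilon$, and polynomial length at error ratio $1+\varepsilon$.

## Appendix A. Mathematical definitions

Let $\Omega=\prod_i\Omega_i$ and $\mu$ be as in Theorem 4. Let $\nu$ be a product distribution on $\Omega$ with full support. Unmarked expectations and $L^2$ norms on $\Omega$ refer to $\nu$. All implied constants are absolute.

**Truncated variance.** For a form $f$ and $T\subseteq[n]$, put $f^T(x)=\sum_{i\in T}f_i(x_i)$ and
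$$N_T(f)=\sum_{i\in T}\mathbb E_{a,a'\sim\nu_i}\min\{(f_i(a)-f_i(a'))^2,1\},\qquad N=N_{[n]},$$
where $a,a'$ are independent. Adding a constant does not change $N$. Also $N(f+g)\le2N(f)+2N(g)$, and $N(\beta f)\le\beta^2N(f)$ for $|\beta|\ge1$. A form $f$ is *$D$-close* to a linear space $V$ of forms if $N(f-u)\le D$ for some $u\in V$.

**Shapes.** A *shape* is a function $\prod_i\phi_i(x_i)$ with complex factors of modulus at most 1. Let $\|F\|_*$ be the infimum of $\sum_j|c_j|$ over all expressions of $F$ as a linear combination of shapes with coefficients $c_j$. This norm is submultiplicative. A multiset $X\subseteq\Omega$ *$\delta$-fools shapes* if the average over $X$ of every shape is within $\delta$ of its expectation. In that case
$$|\mathbb E_XF-\mathbb EF|\le\delta\|F\|_*\quad\text{for every }F.$$

We use the following known facts.

**(F1) Anti-concentration [17].** For every interval $I$ of length 1, $\Pr[f^T\in I]=O(N_T(f)^{-1/2})$.

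**(F2) CNFs (Håstad; Linial, Mansour and Nisan; see [18, §4.4]).** For $\delta\le1/2$, a width-$w$ CNF on the uniform cube is within $\delta$ in $L^2$ of a polynomial of degree $O(w\log(1/\delta))$.

**(F3) Fooling shapes [19, Theorem 1.1].** An explicit generator with seed length $\tilde O(\log(nM/\delta))$ $\delta$-fools shapes under the uniform distribution on $[M]^n$. Each $\nu_i$ is within total variation $q/M$ of an image of the uniform distribution on $[M]$. Taking $M=\lceil4nq/\delta\rceil$ and error $\delta/2$, we can list a multiset that $\delta$-fools shapes under $\nu$ in $\exp(\tilde O(\log(nq/\delta)))$ operations.

**(F4) Halfspaces (cf. [19]).** Every halfspace $A$ has $\|1_A\|_*\le(nq)^{O(1)}$. Indeed, in the one-hot encoding it has an integer form bounded by $2^{O(nq\log(nq))}$ [20]. The indicator of an interval modulo $M$ has Fourier $\ell_1$ norm $O(\log M)$, and a character applied to a form is a shape.

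**(F5) Orthogonal decomposition [18, §8.3].** Every real function has an orthogonal decomposition $G=\sum_SG^{=S}$, where $G^{=S}$ depends only on the coordinates in $S$. If $x'$ resamples each coordinate of $x$ with probability $1-\rho$, then $\mathbb E\,G(x)G(x')=\sum_S\rho^{|S|}\|G^{=S}\|_2^2$. If $|G|\le1$, then $|G^{=S}|\le2^{|S|}$. Expanding in point indicators then shows that $G^{\le K}=\sum_{|S|\le K}G^{=S}$ satisfies $\|G^{\le K}\|_*\le(2nq+1)^K$.

**(F6) Chernoff bounds.** A sum $Y$ of independent $[0,1]$-valued variables satisfies $\Pr[Y\ge w]\le e^{\mathbb EY}2^{-w}$ and $\Pr[Y\le\mathbb EY/2]\le e^{-\mathbb EY/8}$.

## Appendix B. Details of the quartic proof

**Lemma 7 (exponential moments are nearly tight).** *Let $A=\{f\ge0\}$ be nonempty, and put $c(\lambda)=\mathbb E_\mu e^{\lambda f}$. In polynomial time one can find $\lambda\ge0$ with*
$$\mu(A)\le c(\lambda)\le500n^2q\,\mu(A).$$

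*Proof.* The first inequality holds for every $\lambda\ge0$. Write $f=f^*-\sum_ig_i(x_i)$, where $\min g_i=0$ and $f^*=\max f\ge0$. The distribution $\nu^\lambda=e^{\lambda f}\mu/c(\lambda)$ is a product, and $\nu_i^\lambda(a)\le e^{-\lambda g_i(a)}$.

We first show that some $\lambda^*\ge0$ has $c(\lambda^*)\le64n^2q\,\mu(A)$. If $\mu(A)\ge1/2$, take $\lambda^*=0$. Otherwise, since $\nu^\lambda(A)\to1$ as $\lambda\to\infty$, choose $\lambda^*$ with $\nu^{\lambda^*}(A)=1/2$.

Draw $x,x'$ independently from $\nu^{\lambda^*}$, and change $x$ into $x'$ one coordinate at a time. Every point of this path has law $\nu^{\lambda^*}$. With probability $1/4$, the path starts in $A$ and ends outside it. With probability at least $7/8$, every $i$ has $\lambda^*g_i(x_i')\le\ln(8nq)$. When both events hold, the point just before the first exit lies in
$$A'=\{x\in A:\lambda^*f(x)\le\ln(8nq)\}.$$
There are $n$ possible places for that point, so $\nu^{\lambda^*}(A')\ge1/(8n)$. Hence $\mu(A)\ge\mu(A')\ge c(\lambda^*)/(64n^2q)$.

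The algorithm minimizes $c$ over $0$ and the candidates $j/(n\gamma)$, where $\gamma$ is a positive value of some $g_i$ and $1\le j\le\lceil n\ln(nq)\rceil$. Consider the largest candidate $\lambda\le\lambda^*$. For each such $\gamma$, either $(\lambda^*-\lambda)\gamma\le1/n$ or $\lambda\gamma\ge\ln(nq)$. Since $\mathbb E_\mu e^{-\lambda^*g_i}\ge1/q$,
$$\mathbb E_\mu e^{-\lambda g_i}\le e^{1/n}\,\mathbb E_\mu e^{-\lambda^*g_i}+\frac1{nq}\le e^{2/n}\,\mathbb E_\mu e^{-\lambda^*g_i}.$$
As $f^*\ge0$, this gives $c(\lambda)\le e^2c(\lambda^*)$. Finally, $64e^2<500$. $\square$

*Proof of Theorem 2.* On each product set of Lemma 1, discard the empty halfspaces, which are those with $\sum_i\max f_i<0$. Sum $c(\lambda)$ over the others, and weight by the probability of the product set. Output one minus the total. Lemma 7, with $n=k$ and $q=v$, gives the error ratio, because each product set has fewer than $v$ halfspaces. There are at most $v^3k$ halfspaces in all. After the matrix products have been computed, each takes $O(vk)$ operations to check. $\square$

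## Appendix C. Details of the quasi-polynomial proof

### C.1 Proof strategy

In Sections C.2–C.4, fix $\nu$, halfspaces $A_o=\{f_o\ge0\}$ for $o\in[m]$, and their union $U$. Fix also $\varepsilon,\eta\in(0,1/2]$ and a form $\Lambda$ with
$$\sum_i(\max\Lambda_i-\min\Lambda_i)\le n\ln(2nq).$$
Put
$$W=\min\{1,e^{-\Lambda}\},\qquad\omega(S)=\mathbb E[W1_S],\qquad s=\ln\frac{mnq}{\varepsilon\eta}.$$
The function $W$ will be a truncated importance weight. We show that any multiset that fools shapes well enough estimates $\omega(U)$.

First, we give each halfspace a margin. The margins are small enough that moving the thresholds barely changes $\omega(U)$. They are also large enough that, measured in units of its margin, every form is close to one low-dimensional space. Second, we show that a softmax of such forms has an accurate approximation of small shape norm. Third, we turn these approximations into pointwise bounds on $1_U$. All three steps occur only in the analysis.

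### C.2 Choosing the margins

**Lemma 8 (boundary of a union, after [12]).** *Let $S$ be a union of $m$ halfspaces in $\{\pm1\}^L$. Let $\sigma$ be uniform, and let $\sigma^j$ be $\sigma$ with bit $j$ flipped. For every $h>0$,*
$$\mathbb E\bigl[1_{\sigma\notin S}\cdot\#\{j:\sigma^j\in S\}\bigr]\le h\Pr[S]+Lm\,e^{-h^2/(2L)}.$$

*Proof.* Let $\xi_o\in\{\pm1\}^L$ be the signs of the coefficients of halfspace $o$, with either sign for a zero. For $\sigma\in S$, let $o(\sigma)$ be the first halfspace that contains it. Group the terms of $\sum_{\sigma\in S}\sum_j\xi_{o(\sigma),j}\sigma_j$ by edges $\{\sigma,\sigma^j\}$.

An edge with exactly one endpoint in $S$ contributes 1. An edge whose endpoints have the same index contributes 0. If the indices differ, the endpoint with the smaller index contributes $+1$, because the flip leaves its halfspace. Such an edge contributes at least 0.

The left side of the lemma is therefore at most $\mathbb E[1_S\max_o\langle\xi_o,\sigma\rangle]$. The maximum is at most $L$, and by Hoeffding's inequality it exceeds $h$ with probability at most $me^{-h^2/(2L)}$. $\square$

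**Lemma 9 (margins and a common subspace).** *The forms $f_o$ can be shifted and rescaled, without changing the sets $A_o$, so that the following hold with $U_a=\{\max_of_o\ge a\}$.*

1. *For $a\in\{0,1\}$, $\ \omega(U_{a-1})\le(1+\varepsilon)\,\omega(U_a)+\eta/2$.*
2. *Every $f_o$ is $D$-close to a single space $V$, where $D=(s/\varepsilon)^{O(1)}$ and $\dim V=O(s^2)$.*

*Proof.* Add a tiny positive constant to each $f_o$ so that it never vanishes. Let $t=2\lceil C_1s\rceil$ for a large absolute constant $C_1$, and set
$$\kappa=\frac1{2t},\qquad L=\lceil t^4/\varepsilon^2\rceil,\qquad D=Lt^4.$$

**Step 1: a balanced partition.** There is a partition of $[n]$ into $Lt$ possibly empty parts such that every linear combination $g$ of at most $t$ of the forms satisfies
$$N(g)\ge D\ \Longrightarrow\ N_T(g)\ge t^3/4\quad\text{for every part }T.\tag{1}$$

To see this, round each truncated square in the definition of $N(g)$ down to a multiple of $1/n$. This lowers $N(g)$ by at most 1. For a fixed choice of $t$ forms, the rounded values are determined by the position of the coefficient vector relative to at most $2n^2q^2$ hyperplanes in $\mathbb R^t$. So at most $m^t(4n^2q^2+1)^t\le e^{t^2}$ rounded patterns occur.

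Assign the coordinates to parts independently and uniformly. For a pattern of total at least $D-1$, a given part has expected total at least $t^3/2$. By (F6), it receives less than $t^3/4$ with probability at most $e^{-t^3/16}$. A union bound over patterns and parts proves that a partition with (1) exists.

Fix this partition, and group its parts into $L$ blocks $B_1,\dots,B_L$ of $t$ parts each.

**Step 2: moves that nearly preserve the weight.** Label an assignment $z$ to block $B_j$ by $\lfloor L\Lambda^{B_j}(z)\rfloor$. Each block has at most $B=Ln\ln(2nq)+2$ labels.

Independently for each $j$, draw $z_j$ from $\nu$ on $B_j$. Then draw $z_j'$ from the same distribution conditioned on having the label of $z_j$. The pair $(z_j,z_j')$ is exchangeable, so
$$d_{o,j}=f_o^{B_j}(z_j')-f_o^{B_j}(z_j)$$
has a symmetric distribution. Let $\Delta_o$ be the largest $\Delta\ge0$ with $\sum_j\Pr[|d_{o,j}|\ge\Delta]\ge\kappa L$.

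If $\Delta_o>0$, divide $f_o$ by $\Delta_o$ and call $o$ *active*. Otherwise, scale $f_o$ so that $|f_o|>1$ everywhere. After this rescaling,
$$\sum_j\Pr[|d_{o,j}|>1]<\kappa L\quad\text{for all }o,\tag{2}$$
$$\sum_j\Pr[d_{o,j}\ge1]\ge\kappa L/2\quad\text{for active }o.\tag{3}$$

**Step 3: proof of claim 1.** Put $x=(z_1,\dots,z_L)$, which has law $\nu$. If $x\in U_{a-1}\setminus U_a$, then some $o$ has $f_o(x)\in[a-1,a)$, and this $o$ is active. Replacing $z_j$ by $z_j'$ moves $x$ into $U_a$ whenever $d_{o,j}\ge1$. By (3) and (F6), every active $o$ has at least $\kappa L/4$ such blocks, except with probability $me^{-\kappa L/16}$.

Conditional on the unordered pairs $\{z_j,z_j'\}$, the point $x$ is a uniform vertex of an $L$-dimensional cube. On this cube, $U_a$ is a union of $m$ halfspaces. Moreover $\Lambda$ varies by at most 1 over the cube, so $W$ varies by a factor of at most $e$. Multiply Lemma 8 by the largest value of $W$ on the cube, and average over cubes. This gives
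$$\omega(U_{a-1}\setminus U_a)\le me^{-\kappa L/16}+\frac4{\kappa L}\Bigl(e\,h\,\omega(U_a)+Lm\,e^{-h^2/(2L)}\Bigr).$$
Take $h=\varepsilon\kappa L/(4e)$. The main term is $\varepsilon\,\omega(U_a)$. Both $\kappa L$ and $h^2/L$ are $\Omega(t^2)$, so the other terms total at most $\eta/2$ when $C_1$ is large.

**Step 4: among any $t$ of the forms, one is $D$-close to the span of the others.** Suppose this fails for some $t$ forms, and write $\mathbf f$ for their vector. Then $N(c\cdot\mathbf f)\ge D$ whenever $\|c\|_\infty=1$.

Since $t\kappa=1/2$, (2) gives a block $j$ in which all $t$ differences satisfy $|d_{o,j}|\le1$ with probability at least $1/2$. Define
$$p=\sup_{y\in\mathbb R^t}\Pr\bigl[\|\mathbf f^{B_j}-y\|_\infty\le1\bigr].$$
Given $z_j$ with a label of probability $\pi$, the chance that all $t$ differences are small is at most $p/\pi$. Summing over labels gives $Bp\ge1/2$.

We now bound $p$ from above. On each part $T_1,\dots,T_t$ of $B_j$, draw two independent samples from $\nu$. Let $Y_i\in\mathbb R^t$ be the difference between their values of $\mathbf f^{T_i}$. Given $Y_1,\dots,Y_{i-1}$, choose $c_i$ orthogonal to them with $\|c_i\|_\infty=1$. Call $i$ *long* if $|c_i\cdot Y_i|>2t$.

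By (1) and (F1), the conditional probability that $i$ is not long is $O(t/t^{3/2})\le1/64$. So at least $t/2$ indices are long, except with probability $2^t64^{-t/2}=2^{-2t}$.

Choose one of the two samples uniformly in each part. The result has law $\nu$ on $B_j$. Fix the choices at the indices that are not long, and compare two different choices at the long indices. If $i$ is the last index where they differ, their values of $\mathbf f^{B_j}$ differ by a vector whose inner product with $c_i$ exceeds $2t$ in absolute value. As $\|c_i\|_1\le t$, these values are more than 2 apart in $\ell_\infty$. At most one choice therefore lands in a given $\ell_\infty$ ball of radius 1.

It follows that $p\le2^{-2t}+2^{-t/2}$. Since $\ln B=O(s+\ln t)$, this contradicts $Bp\ge1/2$ when $C_1$ is large.

**Step 5: proof of claim 2.** Start with $V=0$, and let $I$ index the forms that are not $D$-close to $V$. If $|I|\le2t$, add them all to $V$.

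Otherwise, by Step 4, more than half the members of every $2t$-subset of $I$ are $D$-close to the span of its other members. By averaging, some $2t-1$ members of $I$ span a space to which more than half of the remaining members are $D$-close. Add these $2t-1$ forms to $V$ and repeat. There are at most $1+\log_2m$ rounds, so $\dim V=O(s^2)$. $\square$

### C.3 Approximating softmax

Write $\Phi(y)=1/(1+\sum_{o=1}^me^{y_o})$.

**Lemma 10 (small truncated variance gives low degree).** *Let $r_1,\dots,r_m$ be forms with $N(r_o)\le D$, where $D\ge1$, and let $G=\Phi(r_1,\dots,r_m)$. For $\gamma\in(0,1/2]$, we have $\|G-G^{\le K}\|_2\le\gamma$ for some $K=O(D\log^5(mn/\gamma))$.*

*Proof.* Let $w=\lceil C_2\ln(mn/\gamma)\rceil$ for a large constant $C_2$, and put $\tau=1/(2w)$ and $p=\tau^2/D$.

**Restricting to a cube.** Independently for each $i$, draw $z_i^+\sim\nu_i$. With probability $p$, draw $z_i^-\sim\nu_i$ independently, and otherwise put $z_i^-=z_i^+$. On the points $z^\sigma=(z_i^{\sigma_i})_i$, the form $r_o$ equals a constant plus $\sum_ib_{o,i}\sigma_i$.

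The sum $\sum_i\min\{b_{o,i}^2/\tau^2,1\}$ has mean at most $pD/\tau^2=1$. By (F6), it is at most $w$ for every $o$, except with probability $em2^{-w}$. Fix a cube on which this holds.

Write $r_o=h_o+y_o$, where $y_o$ collects the terms with $|b_{o,i}|<\tau$. Then $h_o$ depends on at most $w$ bits. The squared coefficients of $y_o$ sum to at most $w\tau^2=1/(4w)$. Thus $|y_o|\le n$, and Khintchine's inequality gives $\mathbb E_\sigma y_o^{2w}\le2^{-w}$.

**Expanding in the small terms.** If $|\operatorname{Im}\zeta|\cdot\|y\|_\infty\le1$, every $e^{h_o+\zeta y_o}$ has positive real part. So $\zeta\mapsto\Phi(h+\zeta y)$ is holomorphic and bounded by 1 on this strip. Cauchy's estimate and Taylor's theorem give
$$\Bigl|\Phi(h+y)-\sum_{|\alpha|<w}\frac{\partial^\alpha\Phi(h)}{\alpha!}\,y^\alpha\Bigr|\le\|y\|_\infty^w.$$
The right side has $L^2$ norm at most $(m2^{-w})^{1/2}$ on the cube.

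**Approximating the coefficients.** Put $\psi(z)=\exp(-e^z)$. Since $|\psi|\le1$ for $|\operatorname{Im}z|\le1$, we have $|\psi^{(j)}|/j!\le1$ on the real line. Differentiating the identity $\Phi(h)=\int_0^\infty e^{-u}\prod_o\psi(h_o+\ln u)\,du$ gives
$$\frac{\partial^\alpha\Phi(h)}{\alpha!}=\int_0^\infty e^{-u}\prod_o\frac{\psi^{(\alpha_o)}(h_o+\ln u)}{\alpha_o!}\,du .$$
Fix $u$. The product of the factors with $\alpha_o>0$ is bounded by 1 and depends on at most $w^2$ bits. Every other factor lies in $[0,1]$ and depends on at most $w$ bits. Comparing these factors with independent uniform thresholds expresses their product as an average of width-$w$ CNFs.

Apply (F2) to each CNF, with error $2^{-w}((m+1)n)^{-w}$. There are at most $(m+1)^w$ multi-indices $\alpha$, and $|y^\alpha|\le n^w$. So $g(\sigma)=G(z^\sigma)$ is within $(m2^{-w})^{1/2}+2^{-w}$ in $L^2$ of a polynomial of degree $K_0=O(w^3)$. Including the exceptional cubes,
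$$\mathbb E\sum_{|S|>K_0}\hat g(S)^2\le7m2^{-w}\le\gamma^2/2.\tag{4}$$

**Undoing the restriction.** If $\sigma,\sigma'$ are $\rho$-correlated, then $z^{\sigma'}$ resamples each coordinate of $z^\sigma$ with probability $p(1-\rho)/2$. By (F5),
$$\mathbb E\sum_S\hat g(S)^2\rho^{|S|}=\sum_S\|G^{=S}\|_2^2\Bigl(1-\frac p2+\frac p2\rho\Bigr)^{|S|}.$$
Comparing coefficients in $\rho$, the left side of (4) equals
$$\sum_S\|G^{=S}\|_2^2\,\Pr[\operatorname{Bin}(|S|,p/2)>K_0].$$
By Chebyshev's inequality, this probability is at least $1/2$ when $|S|\ge8K_0/p$. So $K=\lceil8K_0/p\rceil=O(Dw^5)$ suffices. $\square$

**Lemma 11 (adding a low-dimensional part).** *Let $g_1,\dots,g_m$ be $D$-close to a space $V$ of dimension $\ell$, where $D\ge1$. For $\gamma\in(0,1/2]$ there is a real function $Q$ with*
$$\|Q-\Phi(g_1,\dots,g_m)\|_2\le\gamma,\qquad\|Q\|_*\le\exp\bigl(\operatorname{poly}(\ell,D,\log(mnq/\gamma))\bigr).$$

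*Proof.* Write $g_o=u_o+r_o$, with $u_o\in V$ and $N(r_o)\le D$. We round each $u_o$ to a small grid and then apply Lemma 10.

**Typical values of $r_o$.** For each $i$, averaging gives a symbol $a_i$ with $\Pr[|r_{o,i}(x_i)-r_{o,i}(a_i)|>1]\le N_{\{i\}}(r_o)$. By (F6), for some $w=O(D+\log(m/\gamma))$, at most $w$ of these events occur, except with probability $\gamma^2/(16m)$.

Let $E_o$ be the set of values of $r_o$ at points that differ from $(a_i)_i$ in at most $w$ coordinates. Then $|E_o|\le(nq+1)^w$. Except with probability $\gamma^2/16$, every $r_o(x)$ is within $n$ of $E_o$. Call such points $x$ *typical*.

**Rounding $u_o$.** Put $\gamma'=\gamma/8$ and $A=\ln(m/\gamma')$. Let $\tilde u_o$ be any nearest point to $u_o$ in the grid
$$\mathcal G_o=\{-y+j\gamma':\ y\in E_o,\ j\in\mathbb Z,\ |j\gamma'|\le n+A+1\}.$$
At a typical point, one of these progressions extends past both ends of $[-r_o-A,-r_o+A]$. Hence $u_o+r_o$ and $\tilde u_o+r_o$ differ by at most $\gamma'$ after both are clipped to $[-A,A]$. Clipping all arguments changes $\Phi$ by at most $\gamma'$, and $\Phi$ is 1-Lipschitz in $\ell_\infty$. So at typical points,
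$$|\Phi(u+r)-\Phi(\tilde u+r)|\le3\gamma/8.$$

**Partitioning by the rounded values.** If $\ell=0$, one piece suffices. Otherwise, a basis of $V$ defines a map $F:\Omega\to\mathbb R^\ell$, and each $u_o$ is a linear function of $F$. The midpoints of consecutive grid points define at most $M=\sum_o|\mathcal G_o|$ hyperplanes.

Take a box whose interior contains $F(\Omega)$. Triangulate each cell of the arrangement inside the box, using its own vertices. There are at most $(M+2\ell)^\ell$ vertices, and so at most $J=(M+2\ell)^{\ell(\ell+1)}$ simplices. On each closed simplex $T$, a single vector $\tilde u^T$ is a valid rounding.

Translate the finite set $F(\Omega)$ by a sufficiently small generic vector, and assign each $x$ to the simplex that contains its translate. That closed simplex also contains $F(x)$. This partitions $\Omega$ into sets $\Omega_T$, each an intersection of $\ell+1$ halfspaces.

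**Assembling $Q$.** Apply Lemma 10 to $\Phi(\tilde u^T+r)$ with error $\gamma/(4J)$, and call the truncation $Q_T$. Put $Q=\sum_T1_{\Omega_T}Q_T$. Rounding, atypical points and truncation contribute at most $3\gamma/8$, $\gamma/4$ and $\gamma/4$ to the $L^2$ error. By (F4) and (F5),
$$\|Q\|_*\le J\,(nq)^{O(\ell+1)}\,(2nq+1)^{O(D\log^5(4mnJ/\gamma))}.$$
Since $\log J$ is polynomial in $\ell$, $D$ and $\log(mnq/\gamma)$, the lemma follows. $\square$

### C.4 Estimating a weighted union

**Proposition 12.** *There is an absolute constant $C_3$ such that, if $X$ $\delta$-fools shapes with $\delta\le\exp(-(s/\varepsilon)^{C_3})$, then*
$$\bigl|\mathbb E_X[W1_U]-\omega(U)\bigr|\le\varepsilon\,\omega(U)+\eta.$$

*Proof.* Normalize the forms by Lemma 9, so that $U=U_0$. Put
$$M=\frac{8(m+1)}\eta,\qquad\beta=2\ln M,\qquad\gamma=\frac\eta{40(1+mM)},\qquad Z=\sum_o1_{A_o},$$
$$R=\frac1{1+\sum_oe^{\beta(f_o+1/2)}},\qquad p_o=\frac{e^{\beta f_o}}{1+\sum_{o'}e^{\beta f_{o'}}}.$$
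Each of $R,p_1,\dots,p_m$ is $\Phi$ applied to $m$ forms that are $4\beta^2D$-close to $V$. For $p_o$, these forms are $-\beta f_o$ and $\beta(f_{o'}-f_o)$ with $o'\ne o$. Let $Q,Q_1,\dots,Q_m$ be the approximations from Lemma 11, with error $\gamma$. Define
$$F^+=1+\frac1M-2Q+(1+MZ)Q^2,\qquad F^-=1-\Bigl(1-\sum_o1_{A_o}Q_o\Bigr)^2.$$

**Pointwise bounds.** Outside $U$, we have $F^-=0$ and $F^+\ge(1-Q)^2\ge0$. On $U$, we have $F^-\le1$, and minimizing over $Q$ gives $F^+\ge1+1/M-1/(1+MZ)\ge1$. So $F^-\le1_U\le F^+$ everywhere.

**Expectation of $F^+$.** Replacing $Q$ by $R$ changes $F^+$ by at most $5(1+mM)\gamma=\eta/8$ in $L^1$. Since $(1+MZ)R\le1$, the resulting function is at most $1+1/M-R$. Outside $U_{-1}$, we have $1-R\le m/M$. Therefore, by Lemma 9,
$$\mathbb E[WF^+]\le\omega(U_{-1})+\eta/4\le(1+\varepsilon)\,\omega(U)+3\eta/4.$$

**Expectation of $F^-$.** Replacing each $Q_o$ by $p_o$ changes $F^-$ by at most $3m\gamma\le\eta/8$ in $L^1$. The function $1-\sum_o1_{A_o}p_o$ lies in $[0,1]$, and on $U_1$ it is at most $(m+1)/M^2$. Therefore, by Lemma 9,
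$$\mathbb E[WF^-]\ge\omega(U_1)-\eta/4\ge(1-\varepsilon)\,\omega(U)-3\eta/4.$$

**Passing to $X$.** The weight $W=\int_0^1 1[\Lambda\le\ln(1/u)]\,du$ is an average of halfspace indicators. By (F4), Lemma 11 and submultiplicativity, $\|WF^\pm\|_*\le\exp((s/\varepsilon)^{O(1)})$. For large $C_3$, the averages of $WF^\pm$ over $X$ are thus within $\eta/4$ of their expectations. The pointwise bounds finish the proof. $\square$

### C.5 The algorithm

We return to Theorem 4. Discard the empty halfspaces, and return 0 if none remain. For each remaining $A_o$, Lemma 7 gives a value $c_o=c(\lambda_o)$ and a tilt $\nu^{\lambda_o}$. Define a product distribution $\nu_o$ and a number $c$ by
$$\nu_{o,i}=\Bigl(1-\frac1{2n}\Bigr)\nu_i^{\lambda_o}+\frac1{2n}\mu_i,\qquad c=2\max_oc_o.$$
Every atom of $\nu_{o,i}$ is at least $1/(2nq)$, and $\nu_o\ge\nu^{\lambda_o}/2$. Consequently,
$$\mu(x)\le c\,\nu_o(x)\ \text{ for }x\in A_o,\qquad c\le1000n^2q\,\mu(U).\tag{5}$$
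We compare tilts by the Euclidean distance
$$\rho(o,o')=\Bigl(\sum_{i,a}\bigl(\sqrt{\nu_{o,i}(a)}-\sqrt{\nu_{o',i}(a)}\bigr)^2\Bigr)^{1/2}.$$

**Lemma 13 (distant and nearby tilts).** *With $\rho=\rho(o,o')$, and for every $H\ge0$,*
$$\mu(A_o\cap A_{o'})\le c\,e^{-\rho^2/2},\qquad\mu\bigl(A_{o'}\cap\{\mu>ce^H\nu_o\}\bigr)\le c\,e^{11\rho^2-H/\ln(2nq)}.$$

*Proof.* Let $\rho_i^2$ be the contribution of coordinate $i$ to $\rho^2$. By (5), the first measure is at most
$$c\sum_x\sqrt{\nu_o(x)\nu_{o'}(x)}=c\prod_i(1-\rho_i^2/2)\le ce^{-\rho^2/2}.$$

For the second, put $\theta=1/\ln(2nq)\le1$. For $0\le y\le2nq$,
$$y^{1+\theta}\le1+(1+\theta)(y-1)+11(\sqrt y-1)^2.$$
For $y\le4$, this follows from $y^\theta\le1+\theta(y-1)$ and $(y-1)^2\le9(\sqrt y-1)^2$. For $y\ge4$, it follows from $y^{1+\theta}\le ey\le4e(\sqrt y-1)^2$.

Substitute $y=\nu_{o',i}/\nu_{o,i}$, average under $\nu_{o,i}$, and multiply over $i$. This gives $\mathbb E_{\nu_{o'}}(\nu_{o'}/\nu_o)^\theta\le e^{11\rho^2}$. By (5), the second measure is at most $c\,\nu_{o'}(\nu_{o'}>e^H\nu_o)$. Markov's inequality completes the proof. $\square$

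**Parameters.** Set
$$\alpha=\frac\varepsilon{20},\qquad\eta=\frac\alpha{1000n^2qm^2},\qquad\rho_0=\sqrt{2\ln(1/\eta)},$$
$$R=\Bigl\lceil\frac2\alpha\ln\frac{2m}\eta\Bigr\rceil+1,\qquad H=\ln(2nq)\Bigl(11R^2\rho_0^2+\ln\frac m\eta\Bigr).$$
By (5), $m^2\eta c\le\alpha\mu(U)$.

**Estimating one cluster.** Suppose every index in $J$ is within distance $R\rho_0$ of a center $o$. Put $U_J=\bigcup_{o'\in J}A_{o'}$, take $\nu=\nu_o$, and let
$$W=\min\Bigl\{1,\frac{\mu}{ce^H\nu_o}\Bigr\}.$$
This weight meets the conditions of Section C.1, because the atoms of $\nu_{o,i}$ lie in $[1/(2nq),1]$. By Lemma 13,
$$ce^H\omega(U_J)=\sum_{x\in U_J}\min\{\mu(x),ce^H\nu_o(x)\}\in[\mu(U_J)-\eta c,\ \mu(U_J)].$$
Use (F3) to list a multiset $X$ for which Proposition 12 holds with relative error $\alpha$ and additive error $\eta e^{-H}$. Compute
$$b(J)=\frac{ce^H\,\mathbb E_X[W1_{U_J}]+3\eta c}{1-\alpha}.$$
Since $\mu(U_J)\le mc$ by (5), we obtain
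$$\mu(U_J)+\eta c\ \le\ b(J)\ \le\ \frac{(1+\alpha)\mu(U_J)+4\eta c}{1-\alpha}\ \le\ 2mc.\tag{6}$$

**Algorithm UNION.** Start with the set $I$ of all remaining indices and a total of 0. While $I$ is nonempty:

1. Choose $o\in I$, and put $J_r=\{o'\in I:\rho(o,o')\le r\rho_0\}$ for $0\le r\le R$.
2. Using center $o$, find the least $r<R$ with $b(J_{r+1})\le(1+\alpha)\,b(J_r)$.
3. Add $b(J_{r+1})$ to the total, and remove $J_{r+1}$ from $I$.

Return the total. Step 2 always succeeds, because (6) confines $b$ to $[\eta c,2mc]$ and $(1+\alpha)^R>2m/\eta$.

*Proof of Theorem 4.*

**Soundness.** The removed sets partition the indices. By (6), the total is at least $\mu(U)$.

**Tightness.** Call the set $J_r$ chosen in a round its *core*. By the triangle inequality, indices in different cores are more than $\rho_0$ apart. By Lemma 13, their halfspaces overlap in measure at most $\eta c$. Bonferroni's inequality gives
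$$\sum_{\text{cores }J}\mu(U_J)\le\mu(U)+m^2\eta c\le(1+\alpha)\mu(U).$$
There are at most $m$ rounds. By Step 2 and (6), the total is at most
$$\frac{1+\alpha}{1-\alpha}\bigl((1+\alpha)^2+4\alpha\bigr)\mu(U)\le(1+\varepsilon)\mu(U).$$

**Running time.** The numbers $R$, $H$ and $\ln(1/\eta)$ are polynomial in $\log(mnq)/\varepsilon$. So is the value of $\ln(1/\delta)$ required by Proposition 12. By (F3), each multiset $X$ can be listed in $\exp((\log(mnq)/\varepsilon)^{O(1)})$ operations. The algorithm computes at most $m(R+1)$ averages over such multisets, at polynomial cost per point. $\square$

*Proof of Theorem 3.* Run UNION on each product set of Lemma 1, with $n=k$, $q=v$ and $m=v-1$. Weight the answers by the probabilities of the product sets and add them. By Theorem 4, the sum lies between $\operatorname{err}(\mathcal M)$ and $(1+\varepsilon)\operatorname{err}(\mathcal M)$. Let $C_\varepsilon(\mathcal M)$ be one minus this sum. Building the forms takes polynomial time, and there are at most $v^2k$ calls, so the cost is $\exp((\log(vk)/\varepsilon)^{O(1)})$. $\square$
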